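\documentclass[twocolumn,amsthm]{autart}
\usepackage{amssymb,amsmath,mathptmx}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\last}{\mathrm{end}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\begin{frontmatter}
\runtitle{Finite Unions of Observable Languages in Coordination Control}
\title{Finite Unions of Observable Languages in Coordination Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Observability is not preserved by union, so under partial observation there may be no single supervisor that permits everything that can safely be permitted. Relative observability avoids this difficulty by discarding solutions. We keep all solutions and let a coordinator choose among them by one of finitely many fresh events. For a finite-state plant and regular languages, we prove that it is decidable whether finitely many safe and nonblocking supervisors together generate a required language, with no given bound on their number or memory. If they do, finite-state supervisors can be computed. In particular, it is decidable whether a regular specification is a finite union of controllable and observable languages. Both problems are in 3-EXPTIME and are 2-EXPTIME-hard. For conditionally decomposable specifications and locally nonblocking supervisors, the corresponding coordination control problem splits into one such test per subsystem, even if some coordinator events are unobservable. The same holds under an additional observer requirement on the local supervisors, which makes the whole closed loop nonblocking.
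\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}
  In supervisory control~\cite{RW89}, the behaviors achievable under partial observation are described by controllability and observability~\cite{LW88}. Coordination control carries this description over to modular systems, in which local supervisors share the events of a coordinator~\cite{automatica,relaxed}. In both settings, the union of two achievable behaviors need not be achievable, and hence there is in general no best solution.

  The usual remedy is to strengthen observability until it is closed under union. This leads to normality, which was studied for modular systems in~\cite{KM23}, and to the relative observability of Cai, Zhang and Wonham~\cite{cai}. Komenda, Masopust and van Schuppen~\cite{note} showed that the direct counterpart of relative observability in coordination control loses closure under union, and they strengthened it once more. They also asked whether the observability assumptions of their procedure could be secured by modifying the coordinator event set. A second remedy is to select one maximal solution. Yin and Lafortune compute such a solution~\cite{YL16} and, for prefix-closed languages, one that contains a required behavior~\cite{YL17}. Both remedies may give up words that some other safe supervisor permits. Nondeterministic supervisors~\cite{inan,kumar} restore closure under union, but they may make a new choice at every step.

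  In this paper, we ask when a single choice among finitely many alternatives is enough. The coordinator receives finitely many fresh events, executes one of them at the start, and thereby tells the local supervisors which {\em mode\/} to run. We prove that, for finite-state plants and regular languages, it is decidable whether finitely many safe and nonblocking supervisors cover a required language (Theorem~\ref{thm:cover}). Thus membership is decidable for the smallest class that contains the controllable and observable languages and is closed under finite unions (Corollary~\ref{cor:union}). Observability itself can be tested in polynomial time~\cite{tsitsiklis}. Our algorithm needs triply exponential time, and the problem is 2-EXPTIME-hard (Theorem~\ref{thm:hard}). For a conditionally decomposable specification and locally nonblocking supervisors, the existence of finitely many modes is then decided subsystem by subsystem (Theorem~\ref{thm:main}). An optional observer requirement makes every mode globally nonblocking. No event is assumed to be observable.

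  The closest earlier results come from automata theory. Bertrand et al.~\cite{population} decide whether an adversary can defeat every finite population of tokens in an automaton. Hazard, Idir and Kuperberg~\cite{explorable} use their method to decide whether finitely many runs, built on the fly, accept the whole language of a finite automaton. We borrow from~\cite{population} the notion of capacity, the even splitting of tokens, and the idea of eliminating one token per round in the lower bound. In those problems, however, the tokens see the word to be covered. Here the word contains unobservable events, so nobody knows which supervisors still permit it. We handle this by dividing the runs of the required language into threads and by a folding lemma (Lemma~\ref{lem:fold}), which reduces the resulting infinitely many demands to finitely many supervisors. The proof of that lemma uses arch factorizations~\cite{hebrard} and a shifting argument in the spirit of~\cite{baker}. As in~\cite{population,bojanczyk}, finite memory turns finiteness conditions into uniform bounds.

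\section{Preliminaries}\label{preliminaries}
  We use the notation of~\cite{CL08}. A {\em generator\/} $G$ is a deterministic finite automaton over an event set $\Sigma$ with a partial transition function. It generates $L(G)$ and marks $L_m(G)$. The prefix closure of $K$ is $\overline K$, and $\parallel$ is the synchronous product. The sets of uncontrollable and observable events are $\Sigma_u$ and $\Sigma_o$, and $Q:\Sigma^*\to\Sigma_o^*$ erases the unobservable events. We may assume $\Sigma_o\neq\emptyset$, adding an event that never occurs if necessary.

  A {\em control pattern\/} is a set $\gamma$ with $\Sigma_u\subseteq\gamma\subseteq\Sigma$. A {\em supervisor\/} $S$ assigns a control pattern to every word of $\Sigma_o^*$. It {\em permits\/} a word $s$ if $\sigma\in S(Q(s'))$ for every prefix $s'\sigma$ of $s$. The words of $L(G)$ and $L_m(G)$ permitted by $S$ form $L(S/G)$ and $L_m(S/G)$, respectively. The supervisor is {\em nonblocking\/} if $\overline{L_m(S/G)}=L(S/G)$. It is a {\em solution\/} for $G$ and $K\subseteq L_m(G)$ if it is nonblocking and $L_m(S/G)\subseteq K$.

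  Let $K\subseteq C\subseteq L(G)$. The language $K$ is {\em controllable\/} if $\overline K\Sigma_u\cap L(G)\subseteq\overline K$. It is {\em $C$-observable\/} if $s\sigma\in\overline K$, $s'\in\overline C$, $s'\sigma\in L(G)$ and $Q(s)=Q(s')$ imply $s'\sigma\in\overline K$. Here $C$ is called the ambient language. The language $K$ is {\em observable\/} if it is $K$-observable. A nonempty $K$ is controllable and observable if and only if $\overline K=L(S/G)$ for some supervisor $S$~\cite{LW88}.

  We regard $\Sigma_o^*$ as a tree, in which the {\em node\/} $x$ has the children $xa$, for $a\in\Sigma_o$. A {\em memory\/} is a complete deterministic finite automaton $\M$ over $\Sigma_o$; it has $|\M|$ states and reaches the state $\last(x)$ on $x$. A labeling of the tree is {\em regular\/} if, for some memory, the label of $x$ depends only on $\last(x)$. A supervisor has at most $b$ {\em states\/} if it is regular with $|\M|\le b$. We use three classical results.
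  \begin{itemize}
    \item[(T1)] Satisfiability of monadic second-order (MSO) formulas on the tree, possibly with regular parameters, is decidable. A satisfiable formula has a regular solution, which can be computed~\cite{rabin}.
    \item[(T2)] An alternating B\"uchi tree automaton with $z$ states can be transformed into an equivalent nondeterministic B\"uchi tree automaton with $2^{O(z)}$ states~\cite{MS95}.
    \item[(T3)] Consider a two-way alternating parity tree automaton whose number of states and branching degree are at most $z$. It has an equivalent nondeterministic parity tree automaton with $2^{\poly(z)}$ states and $\poly(z)$ priorities. The construction and the emptiness test take time polynomial in $2^{\poly(z)}$ and the size of the transition table~\cite{vardi}.
  \end{itemize}
  Alternating automata are complemented by dualization, without new states.

\section{Coordination Control Framework}\label{sec:framework}
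  Let $G_1,\dots,G_n$ be generators over $\Sigma_1,\dots,\Sigma_n$. Let $G_k$ be a {\em coordinator}, that is, a generator over a set $\Sigma_k$ containing all events shared by two subsystems. Put $G_{i+k}=G_i\parallel G_k$, and let $P_k$ and $P_{i+k}$ be the projections to $\Sigma_k$ and $\Sigma_i\cup\Sigma_k$. A supervisor for $G_{i+k}$ observes the observable events of $\Sigma_i\cup\Sigma_k$. A language $K$ is {\em conditionally decomposable\/} if $K=P_{1+k}(K)\parallel\dots\parallel P_{n+k}(K)$.

  \begin{prob}\label{problem}
    Let $K\subseteq L_m(G_1\parallel\dots\parallel G_n\parallel G_k)$ be regular and conditionally decomposable, and let $A\subseteq K$ be a regular {\em required language}. A {\em mode\/} is a tuple $(S_1,\dots,S_n)$, where $S_i$ is a solution for $G_{i+k}$ and $P_{i+k}(K)$. Its language is
    \[
      L_m(S_1/G_{1+k})\parallel\dots\parallel L_m(S_n/G_{n+k})\subseteq K.
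    \]
    Decide whether the languages of finitely many modes cover $A$, and if so, find such modes.
  \end{prob}

  To implement $m$ modes, we add $m$ fresh observable events to $\Sigma_k$. The coordinator executes one of them first, and every local supervisor then acts according to the announced mode. With one mode and $A=K$, we obtain the problem of~\cite{relaxed}. If the coordinator has its own finite-state nonblocking supervisor, as in~\cite{note}, we take its closed loop as $G_k$ and replace $K$ by $K\parallel L_m(G_k)$.

  As in those papers, nonblockingness is required of each local supervisor separately. The main theorem of~\cite{note} assumes in addition that the local closed loops are nonconflicting, that is, that their product is nonblocking, and that its projection to $\Sigma_k$ is controllable and relatively observable. These properties can be built into the modes by a form of the observer property.

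  \begin{defn}\label{def:transparent}
    A solution $S$ for $G_{i+k}$ is {\em transparent\/} if, whenever $s\in L(S/G_{i+k})$ and $P_k(s)v\in L_m(G_k)$, there is a word $u$ with $su\in L_m(S/G_{i+k})$ and $P_k(u)=v$. A mode is transparent if all its supervisors are.
  \end{defn}

  The core of Problem~\ref{problem} concerns a single plant.

  \begin{defn}\label{def:cover}
    Let $A\subseteq K\subseteq L_m(G)$. The language $A$ is {\em finitely coverable\/} if there are finitely many solutions $S_1,\dots,S_m$ for $G$ and $K$ with $A\subseteq\bigcup_{j}L_m(S_j/G)$.
  \end{defn}

  \begin{exmp}\label{ex}
    Let $a$ be observable, let $\tau$ be unobservable and controllable, and let all states be marked. The counterexample of~\cite{note} uses the plant $\overline{\{a,\tau a\}}$, for which $\{\varepsilon,a,\tau\}$ is not observable. If $a$ is controllable, two supervisors generate this language: one disables $\tau$, and the other disables $a$.

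    Now let $a$ be uncontrollable. Let $L(G)$ consist of the words without the factor $\tau\tau$, and let $K$ also exclude the factor $\tau a\tau$. A supervisor is given by the set $I=\{i\mid\tau\in S(a^i)\}$, and it is a solution if and only if $I$ contains no two consecutive numbers. Let $A_d$ be the set of words of $K$ with at most $d$ occurrences of $\tau$. The even and the odd numbers cover $A_1$, although no single solution does. Every word of $A_2$ is permitted by some solution, but $A_2$ is not finitely coverable. Indeed, given solutions $I_1,\dots,I_m$, choose $0<i+1<j$ such that $i+1$ and $j$ belong to exactly the same sets. A set containing $i$ and $j$ would contain $i$ and $i+1$.
  \end{exmp}

\section{Finite Unions of Observable Languages}\label{sec:cover}
  For a fixed number of supervisors, coverability can be expressed in MSO. The difficulty is that no number is given. We therefore replace the supervisors by a certificate, which is a labeling of the tree over an alphabet known in advance.

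  Throughout this section, $G$ and $K$ are given by generators, and $A$ is given by a nondeterministic automaton $\A$ with state set $R$ and initial state $q_0$.

  We first describe the solutions. A {\em control graph\/} consists of a finite set $Y$ of {\em types}, sets of initial and accepting types, a relation $\to_a$ on $Y$ for every $a\in\Sigma_o$, and a control pattern $\gamma(y)$ for every $y\in Y$. A {\em run\/} is a map $\eta:\Sigma_o^*\to Y$ such that $\eta(\varepsilon)$ is initial and $\eta(x)\to_a\eta(xa)$ for all $x$ and $a$. It is {\em accepting\/} if accepting types occur infinitely often on every branch. Its supervisor is $\gamma\circ\eta$. By Lemma~\ref{lem:graph}, we can fix a control graph of exponential size such that the supervisors of its accepting runs are exactly the solutions, or, if desired, exactly the transparent solutions. Nothing else about solutions is used in the characterization below.

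  We next describe the required words. A {\em position\/} is a pair $(x,q)\in\Sigma_o^*\times R$. For every transition $(q,\sigma,q')$ of $\A$, there is a {\em move\/} with event $\sigma$ from $(x,q)$ to $(xQ(\sigma),q')$. A {\em numbering\/} is a map $\kappa$ from positions to $\{1,\dots,2|R|\}$. Two positions are {\em linked\/} if they have the same number and their nodes are equal or adjacent. The connected components under links are the {\em threads}. Thus two positions lie in one thread if and only if they have the same number and this number occurs at every node of the path between their nodes.

  A move is {\em internal\/} if its ends have the same number, and it is a {\em jump\/} otherwise. A {\em chain\/} is a sequence
  \[
    \Theta_0,\,t_1,\,\Theta_1,\dots,t_l,\,\Theta_l
  \]
  in which $t_i$ is a jump from the thread $\Theta_{i-1}$ to the thread $\Theta_i$, the thread $\Theta_0$ contains $(\varepsilon,q_0)$, and $\Theta_l$ contains a position with a final state. Every accepting path of $\A$ determines a chain.

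  An {\em extended run\/} is a labeling $\lambda(x)=(\eta(x),W(x))$, where $\eta$ is a run and $W(x)$ is a set of numbers occurring at $x$, such that
  \begin{itemize}
    \item[(a)] a number occurring at both $x$ and $xa$ belongs to $W(x)$ if and only if it belongs to $W(xa)$, and
    \item[(b)] if $\kappa(x,q)\in W(x)$, then $\gamma(\eta(x))$ contains the events of all internal moves from $(x,q)$.
  \end{itemize}
  By (a), $W$ {\em selects\/} a set of threads. The extended run is accepting if $\eta$ is. It {\em serves\/} a chain if it selects all threads of the chain and enables the event of each jump $t_i$ at the node where $t_i$ starts. If it serves the chain of an accepting path of $\A$, its supervisor permits the word of that path.

  There are $N=|Y|\cdot2^{2|R|}$ possible labels. We identify $\lambda$ with the graph whose vertices are the pairs $(x,\lambda(x))$ and whose edges lead from $(x,\lambda(x))$ to $(xa,\lambda(xa))$. Let $D$ be a union of such graphs. Extended runs are defined by conditions on vertices and edges, so every labeling whose graph lies in $D$ is an extended run.

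  Following~\cite{population}, an {\em accumulator\/} along a finite or infinite branch $x_0=\varepsilon,x_1,\dots$ is a sequence of sets $Z_i$ of vertices of $D$ at $x_i$ such that all successors of $Z_i$ at $x_{i+1}$ lie in $Z_{i+1}$. An {\em entry\/} is an index $i$ for which an edge of $D$ leads from a vertex outside $Z_i$ into $Z_{i+1}$. The graph $D$ has {\em finite capacity\/} if no accumulator has infinitely many entries.

  \begin{defn}\label{def:cert}
    A {\em certificate\/} consists of a numbering $\kappa$ and a graph $D$ such that
    \begin{itemize}
      \item[(C1)] there is no infinite sequence of threads, each joined to the next by a jump,
      \item[(C2)] $D$ is a union of accepting extended runs,
      \item[(C3)] $D$ has finite capacity, and
      \item[(C4)] every chain is served by an extended run in $D$.
    \end{itemize}
  \end{defn}

  \begin{prop}\label{prop:nec}
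    If $A$ is finitely coverable, then it is covered by finitely many finite-state solutions, and a certificate exists.
  \end{prop}
  \begin{proof}
    Let the supervisors of accepting runs $\eta_1,\dots,\eta_m$ cover $A$. This is an MSO property of the runs. To see this, add to each position the set of supervisors that have permitted the events so far, and require that no final state be reachable with the empty set. By (T1), we may assume that all runs are regular, with a common memory $\M$.

    Form the product of $\M$ and $\A$, in which unobservable events leave the state of $\M$ unchanged. Associate with $(x,q)$ the strongly connected component of $(\last(x),q)$. We number the positions from the root downwards. A component that occurs at the parent keeps its number. The other components receive distinct numbers not used at the parent, which is possible with $2|R|$ numbers. Positions at equal or adjacent nodes then have the same number if and only if they have the same component. Every thread thus belongs to one component, and every jump leaves a component. This gives (C1).

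    Extend each $\eta_j$ by selecting every thread all of whose internal moves it enables, and let $D$ be the union of these $m$ extended runs. Then (C2) holds. For an accumulator, the number of these runs passing through $Z_i$ never decreases, and it increases at each entry. This gives (C3).

    Consider a chain. The product has an accepting path that traverses every transition inside the component of $\Theta_0$, then takes the image of $t_1$, traverses every transition inside the component of $\Theta_1$, and so on. Its word lies in $A$, so it is permitted by the supervisor of some $\eta_j$. Since $\eta_j(x)$ depends only on $\last(x)$, this run enables all jumps of the chain and all internal moves of its threads. Its extension serves the chain, which gives (C4).
  \end{proof}

  The converse is the main step. There may be infinitely many chains, and (C4) allows a different run for each of them.

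  \begin{prop}\label{prop:suf}
    If a regular certificate exists, then $A$ is finitely coverable.
  \end{prop}
  \begin{proof}
    If $A=\emptyset$, there is nothing to prove. Otherwise $D$ is nonempty by (C4). By Lemma~\ref{lem:tokens}, it is the union of finitely many regular accepting extended runs $\lambda_j$, for $j\in\Omega$. Let $\M$ be a common memory for these runs and $\kappa$. We identify a node with the path of $\M$ that reads it.

    For a transition $e$ of $\M$, write $j\sim_e j'$ if $\lambda_j$ and $\lambda_{j'}$ have the same label at the source of $e$. A {\em track\/} is a map $\pi$ from nodes to $\Omega$ with $\pi(x)\sim_e\pi(xe)$ for every path $xe$. It defines the labeling
    \[
      \lambda_\pi(x)=\lambda_{\pi(x)}(x).
    \]
    The edge of $\lambda_\pi$ from $x$ to $xe$ is an edge of $\lambda_{\pi(xe)}$, so $\lambda_\pi$ is an extended run in $D$. Conversely, every extended run in $D$ has this form: for each of its edges, and for its root, choose some $\lambda_j$ containing it.

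    Each $\lambda_j$ has an accepting type among any $|\M|+1$ consecutive nodes of a branch. Otherwise a cycle of $\M$ could be repeated forever without one. Hence $\lambda_\pi$ is accepting if $\pi$ is {\em steady}, meaning that every branch contains infinitely many segments of $|\M|+1$ nodes on which $\pi$ is constant.

    Apply Lemma~\ref{lem:fold} with $b=|\M|$ and $r=2|\M||R|+2$. We obtain a finite set $\Pi$ of steady tracks, and we claim that the supervisors of $\lambda_\pi$, for $\pi\in\Pi$, cover $A$.

    Take an accepting path of $\A$ on a word $s$. It has at most $|\M||R|$ jumps. Otherwise two jumps start with the same state of $\M$ and the same state of $\A$, and repeating the part between them contradicts (C1). Let $X$ consist of $\varepsilon$, $Q(s)$, and the nodes at both ends of all these jumps. Then $|X|\le r$. Lemma~\ref{lem:fold} gives a map $f$ from $X$ to nodes that preserves the root, the states of $\M$, and the tree edges within $X$. Moreover, the path between $f(x)$ and $f(x')$ uses only transitions of $\M$ that occur between $x$ and $x'$.

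    Map each position $(x,q)$ with $x\in X$ to $(f(x),q)$. Numbers are preserved, so the jumps of our path are mapped to jumps. Let $(x,q)$ and $(x',q')$ be the positions at which the path enters and leaves a thread, or ends in it. Their common number occurs at every state of $\M$ between $x$ and $x'$, and therefore at every state between $f(x)$ and $f(x')$. Their images thus lie in one thread. We have mapped the chain of $s$ to another chain.

    By (C4), the latter chain is served by $\lambda_\rho$ for some track $\rho$. By Lemma~\ref{lem:fold}, some $\pi\in\Pi$ agrees with $\rho\circ f$ on $X$. As $\last(f(x))=\last(x)$, we obtain $\lambda_\pi(x)=\lambda_\rho(f(x))$ for all $x\in X$. Hence $\lambda_\pi$ enables the jumps of the original chain and selects its threads, and its supervisor permits $s$.
  \end{proof}

  \begin{thm}\label{thm:cover}
    Let $G$ be a generator and let $A\subseteq K\subseteq L_m(G)$ be regular. The following are equivalent.
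    \begin{enumerate}
      \item $A$ is finitely coverable.
      \item For some $b$, every word of $A$ is permitted by a solution with at most $b$ states.
      \item A certificate exists.
    \end{enumerate}
    These conditions are decidable in triply exponential time. If they hold, a finite cover by finite-state solutions can be computed. The same is true for transparent solutions.
  \end{thm}
  \begin{proof}
    Encode $(\kappa,D)$ by labeling each node with its numbers, its vertices, and the edges to its children. The alphabet has size $2^{\poly(N)}$, where polynomials may also depend on the input size. We show that the certificates are recognized by a two-way alternating parity automaton with $2^{\poly(N)}$ states.

    A violation of (C1) is an infinite walk along links and jumps that contains infinitely many jumps. A violation of (C3) is a branch with an accumulator that has infinitely many entries. A B\"uchi automaton can guess either, and we dualize. For (C2), we check the local conditions on vertices and edges, that every vertex below the root has an incoming edge, and that every vertex starts an accepting run of its subtree inside $D$.

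    It remains to check (C4), assuming (C1). The threads of a chain are then distinct. Hence a chain is represented by a simple path of links and jumps from $(\varepsilon,q_0)$ to a position with a final state, and every such path represents a chain. We add this path to the labeling by giving each of its positions a pointer to the next one, or a stop sign. A two-way alternating automaton of polynomial size checks that the pointers lead from $(\varepsilon,q_0)$ along links and jumps to a stop sign at a final state. Walking backwards, it also checks that every position with a pointer or a stop sign is reached from $(\varepsilon,q_0)$.

    Serving the chain is now a local condition on an extended run. The number of each position of the path must be in $W$, and the event of each jump must be enabled. So the existence of a serving run in $D$ is recognized by a nondeterministic automaton with $\poly(N)$ states, and its dual recognizes that there is none. Intersect the dual with the automaton for the pointers, apply (T3), and project the pointers away. The result has $2^{\poly(N)}$ states and recognizes the failure of (C4). We dualize once more.

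    Since $N$ is exponential in the input size, (T3) decides the existence of a certificate in triply exponential time. If a certificate exists, then a regular one exists by (T1). Thus (1) and (3) are equivalent by Propositions~\ref{prop:nec} and~\ref{prop:suf}. Proposition~\ref{prop:nec} also shows that (1) implies (2). The converse holds because only finitely many supervisors have at most $b$ states. To compute a cover, apply (T1) to the formula from the proof of Proposition~\ref{prop:nec}, for $m=0,1,\dots$, until it is satisfiable.
  \end{proof}

  \begin{cor}\label{cor:union}
    Given generators for $G$ and $K\subseteq L(G)$, it is decidable in triply exponential time whether $K$ is a finite union of controllable and observable languages. This is the case if and only if there are finitely many ambient languages $C_j\subseteq K$ whose supremal controllable and $C_j$-observable sublanguages have union $K$.
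  \end{cor}
  \begin{proof}
    By a product construction, we can arrange that $L_m(G)=K$ without changing $L(G)$. The marked language of a solution is controllable and observable. Conversely, if $\emptyset\neq K_j\subseteq K$ is controllable and observable, then a supervisor generating $\overline{K_j}$ is a solution and permits $K_j$. So we can apply Theorem~\ref{thm:cover} with $A=K$. For the second claim, take $C_j=K_j$ in one direction. In the other, use that $C_j$-observability implies observability.
  \end{proof}

  At most one exponential can be removed from this bound.

  \begin{thm}\label{thm:hard}
    Finite coverability is 2-EXPTIME-hard, even if $A=K=L_m(G)$. Hence so is the problem of Corollary~\ref{cor:union}.
  \end{thm}
  \begin{proof}
    We reduce from rejection by a fixed alternating Turing machine that uses $2^\nu$ cells, where $\nu$ is polynomial in, and at least, the input length~\cite{CKS}. We may assume that all computations halt and that every nonhalting configuration has two successors, numbered $0$ and $1$.

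    A cell is written as its $\nu$-bit address, most significant bit first, followed by a letter describing the cell and its two neighbors, including the head and the state. A configuration is the sequence of its cells. A {\em block\/} is a word $\$z\$$ with no $\$$ in $z$. It is {\em correct\/} if $z=C_0d_1C_1\cdots d_lC_l$ is a computation from the initial configuration to a halting accepting one. The separator $d_i$ tells whether $C_{i-1}$ is existential or universal, and which successor is taken. Let $\Delta$ be the alphabet of blocks.

    We define a language $\Err=\Err_1\cup\Err_2$ of witnesses of defects, none of which has $\$$ in its interior. A witness extends from the first to the last symbol involved in the defect. The words of $\Err_1$ witness a malformed cell, a misplaced separator, an address sequence that starts or ends incorrectly, a wrong bit in an incremented address, disagreeing letters of adjacent cells, a wrong letter in $C_0$ (starting from $\$$), or a separator that does not match the state of the preceding configuration. Each kind is recognized deterministically by counting up to $O(\nu)$. A word of $\Err_2$ begins and ends with a cell and has exactly one separator, a letter $d_i$. The two cells have the same address, and the content of the second is not the one dictated by the first cell and $d_i$.

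    The complement of $\Err$ has a nondeterministic automaton of polynomial size, since unequal addresses are recognized by guessing a bit. No correct block has a factor in $\Err$. The leftmost defect of an incorrect block is witnessed within two consecutive configurations, whose length up to that defect is bounded. Thus there is an $\ell$ such that every incorrect block has a factor in $\Err$ of length at most $\ell$.

    Let $B=\{0,1\}^2$, where the first bit is a {\em flag\/} and the second is a {\em vote}. A {\em strategy\/} $g:\Delta^*\to B$ annotates $x=a_1\cdots a_t$ as
    \[
      g[x]=g(\varepsilon)\,a_1\,g(a_1)\,a_2\cdots a_t\,g(x).
    \]
    There is a nondeterministic automaton $\C$ of polynomial size accepting exactly the words of $B(\Delta B)^*$ in which (i) no factor of $x$ between two consecutive raised flags is in $\Err$, and (ii) in some block, every universal choice equals the vote just before it. We claim that the machine rejects if and only if
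    \begin{itemize}
      \item[$(*)$] there are finitely many strategies such that, for every $x\in\Delta^*$, the automaton $\C$ rejects $g[x]$ for one of them.
    \end{itemize}

    Suppose that the machine accepts, and let $g_1,\dots,g_m$ be given. Construct $x=\$z_1\$\cdots\$z_m\$$ from left to right. In $z_j$, the universal choices follow the votes of $g_j$, and the existential choices preserve acceptance. All blocks are correct, so $\C$ accepts every $g_j[x]$.

    Suppose that the machine rejects. For $0\le i<p\le\ell$, take a strategy that raises the flag at the lengths congruent to $i$ modulo $p$. After a rejecting universal configuration, it votes for a rejecting successor, and all these strategies vote alike. If (ii) holds for $x$, the block in question cannot be correct. It has a factor in $\Err$ of length at most $\ell$, and one of the strategies places consecutive flags at the ends of this factor. Then (i) fails for that strategy. This proves the claim.

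    Finally, we build $G$. The observable events are $\Delta\cup\{\#\}$, and the controllable events are $B\cup\{\#\}$. All other events introduced below are unobservable and uncontrollable. Two such events lead from the initial state to two parts. The first part starts in a state with a self-loop for every letter of $\Delta$. From it, $\#$ leads to a terminal state, and an event $u$ leads to an unmarked state, from which every letter of $B$ leads to the terminal state. The second part is $\C$, made deterministic by preceding each transition with a fresh event naming it. From its accepting states, $\#$ leads to an unmarked deadlock. All remaining states are marked.

    A supervisor is nonblocking if and only if, after every $x\in\Delta^*$, it enables some letter of $B$, and it disables $\#$ if $\C$ accepts an annotation of $x$ by enabled letters. The supervisor that disables only $\#$ covers all marked words without $\#$. So $L_m(G)$ is finitely coverable if and only if there are finitely many solutions such that, after every $x\in\Delta^*$, one of them enables $\#$. Choosing one enabled letter of $B$ at each node turns such solutions into strategies satisfying $(*)$. Conversely, a strategy $g$ gives a solution that enables only $g(x)$ from $B$, and enables $\#$ exactly when $\C$ rejects $g[x]$.
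  \end{proof}

\section{Distributed Computation of Modes}\label{sec:modes}
  We can now solve Problem~\ref{problem}. Its $i$th {\em local instance\/} consists of $G_{i+k}$, a generator for $P_{i+k}(K)$, and a nondeterministic automaton for $P_{i+k}(A)$.

  \begin{thm}\label{thm:main}
    In the setting of Problem~\ref{problem}, the following statements hold both for arbitrary modes and solutions and for transparent ones.
    \begin{enumerate}
      \item Finitely many modes cover $A$ if and only if $P_{i+k}(A)$ is finitely coverable in the $i$th local instance, for every $i$.
      \item This is decidable by $n$ independent tests, each triply exponential in the size of its local instance. In the positive case, modes with finite-state supervisors can be computed.
      \item The union $U$ of the languages of all modes is regular and computable. It is decidable whether finitely many modes already generate $U$.
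    \end{enumerate}
    Moreover, the closed loop of a transparent mode is nonblocking, and its language $M$ satisfies $P_k(M)=L_m(G_k)$ and $P_{i+k}(M)=L_m(S_i/G_{i+k})$.
  \end{thm}
  \begin{proof}
    If finitely many modes cover $A$, their $i$th supervisors cover $P_{i+k}(A)$. Conversely, given finite local covers, take all tuples with one supervisor from each. For $s\in A$, choose the $i$th supervisor so that it permits $P_{i+k}(s)$. The language of this mode contains $s$. This proves (1), and (2) follows from Theorem~\ref{thm:cover}.

    The same choice shows that $U=U_1\parallel\dots\parallel U_n$, where $U_i$ is the union of the marked languages of all local solutions. Call a type of the local control graph {\em live\/} if there is an accepting run with this type at the root, disregarding whether it is initial. Live types are computable by (T1). Consider the automaton on live types that starts in an initial one and, in a type $y$, reads the events $\sigma\in\gamma(y)$. It stays in $y$ if $\sigma$ is unobservable and follows $\to_\sigma$ otherwise. Every finite path of this automaton extends to an accepting run. Hence $U_i$ consists of the words of $L_m(G_{i+k})$ that the automaton can read. Now apply (2) with $A=U$ to obtain (3).

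    Let $s$ be generated by the closed loop of a transparent mode. Since $S_1$ is nonblocking, $P_k(s)v\in L_m(G_k)$ for some $v$. By transparency, each $P_{i+k}(s)$ has a marked continuation that projects to $v$. The local alphabets share only $\Sigma_k$, so these continuations interleave into a marked continuation of $s$. Transparency at $\varepsilon$ gives $P_k(L_m(S_i/G_{i+k}))=L_m(G_k)$ for all $i$. The two equalities follow by the same interleaving.
  \end{proof}

  If $G_k$ is the closed loop of a nonblocking supervisor for the original coordinator, the last two equalities show that the language of every transparent mode is conditionally controllable and conditionally observable in the sense of~\cite{note}.

\section{Auxiliary Results}\label{sec:aux}
  We now prove the three lemmas used in Section~\ref{sec:cover}.

  \begin{lem}\label{lem:graph}
    One can construct in exponential time a control graph such that the supervisors of its accepting runs are exactly the solutions. The same holds for transparent solutions.
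  \end{lem}
  \begin{proof}
    An alternating B\"uchi automaton with polynomially many states reads the supervisor as a labeled tree. Its universal copies, whose states are accepting, follow all enabled events in the product of $G$ with the completed generator of $K$. At every state reached, they check that marking in $G$ implies marking in $K$. They also start an existential copy, whose states are not accepting, that must reach a marked state of $G$ along enabled events. Unobservable moves are absorbed into the transition function, since the control pattern does not change during them.

    By induction on $v$, transparency is equivalent to the following conditions at every $s\in L(S/G_{i+k})$. If $P_k(s)\in L_m(G_k)$, a marked state is reachable by enabled events outside $\Sigma_k$. If $\sigma\in\Sigma_k$ and $P_k(s)\sigma\in\overline{L_m(G_k)}$, then $\sigma$ can be executed after such events. The premises depend only on the state of $G_k$, and further existential copies check the conclusions.

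    Apply (T2), and take the transitions of the resulting automaton as types. A type is initial or accepting if its source state is, and $\gamma(y)$ is the label read by $y$. Put $y\to_a y'$ if $y$ sends the source state of $y'$ in the direction $a$.
  \end{proof}

  The counting argument of the next lemma is due to Bertrand et al.~\cite{population}. We add the requirement that every token be accepting.

  \begin{lem}\label{lem:tokens}
    Let $\kappa$ and $D$ be regular and satisfy (C2) and (C3). Then $D$ is the union of finitely many regular accepting extended runs.
  \end{lem}
  \begin{proof}
    Let $\M$ be a memory for $D$, and put $\beta=|\M|\cdot2^N$. No accumulator has more than $\beta$ entries. Otherwise two entries have the same state of $\M$ and the same set of labels in $Z_i$, and repeating the part between them contradicts (C3).

    Place $N^{2\beta+1}$ tokens on every vertex at the root. In each direction, a vertex with $c$ tokens distributes them over its outgoing edges, sending at least $\lfloor c/N\rfloor$ along each. We claim that every vertex $u$ receives at least $N$ tokens. Let $x_0,\dots,x_t$ be the branch to the node of $u$, and let $V_i$ be the set of vertices at $x_i$ from which $u$ is reachable. The set $V_0$ is nonempty by (C2), and the complements of the sets $V_i$ form an accumulator. If $i$ is not an entry, all tokens of $V_i$ pass to $V_{i+1}$. If it is an entry and $V_i$ has at least $N^{2j+1}$ tokens, where $j\ge1$, then one of its vertices has at least $N^{2j}$ tokens and sends at least $N^{2j-1}$ to $V_{i+1}$. The claim follows. Hence every edge carries a token.

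    These numbers do not prescribe which token takes which edge. At every node, one token is distinguished. When it gets this role, it chooses by (C2) an accepting extended run in $D$ through its vertex. It follows that run up to the next accepting type, which is possible because every edge carries a token. The role then passes to the next token in a fixed cyclic order. On each branch, every token thus visits accepting types infinitely often.

    So $D$ is the union of finitely many accepting extended runs. With their number fixed, this is an MSO property with regular parameters, and (T1) makes the runs regular.
  \end{proof}

  The last lemma does not refer to supervisors. Let $\M$ be a memory with transition set $E$. For a state $p$, let $T_p\subseteq E^*$ be the tree of finite paths from $p$, and let $\last(x)$ be the last state of the path $x$. For $x,x'\in T_p$, let $\alpha(x,x')\subseteq E$ be the set of transitions on the undirected tree path between $x$ and $x'$. Clearly,
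  \begin{equation}\label{eq:triangle}
    \alpha(x,x'')\subseteq\alpha(x,x')\cup\alpha(x',x'').
  \end{equation}
  For $\varepsilon\in X\subseteq T_p$, a map $f:X\to T_p$ is {\em admissible\/} if $f(\varepsilon)=\varepsilon$ and, for all $x,x'\in X$,
  \begin{gather*}
    \last(f(x))=\last(x),\qquad \alpha(f(x),f(x'))\subseteq\alpha(x,x'),\\
    f(xe)=f(x)e\quad\text{whenever } e\in E \text{ and } xe\in X.
  \end{gather*}

  Fix a finite nonempty set $\Omega$, an equivalence $\sim_e$ on $\Omega$ for each $e\in E$, and a number $b\ge1$. By a tree we now mean a nonempty prefix-closed set $T\subseteq T_p$, taken together with its root state $p$. A {\em track\/} on $T$ is a map $\pi:T\to\Omega$ with $\pi(x)\sim_e\pi(xe)$ whenever $xe\in T$. It is {\em steady\/} if every infinite branch of $T$ contains infinitely many segments of $b+1$ nodes on which $\pi$ is constant.

  The tree $T$ is {\em foldable\/} if, for every $r$, there are a coloring $c$ of $T$ with finitely many colors and a finite set $\Pi$ of steady tracks on $T$ with the following property. For every $X\subseteq T$ with $\varepsilon\in X$ and $|X|\le r$, there is an admissible map $f:X\to T_p$ such that
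  \begin{itemize}
    \item[(F1)] $c(x)=c(x')$ implies $f(x)=f(x')$, for $x,x'\in X$, and
    \item[(F2)] for every track $\rho$ on $T_p$, some $\pi\in\Pi$ agrees with $\rho\circ f$ on $X$.
  \end{itemize}

  \begin{lem}\label{lem:fold}
    Every tree $T_p$ is foldable.
  \end{lem}
  \begin{proof}
    {\em Step 1: grafting.} Let $T'\subseteq T$ be trees, with $T'$ foldable. For a minimal node $z$ of $T\setminus T'$, put $T^z=\{v\mid zv\in T\}$. We show that $T$ is foldable if the trees $T^z$ range over a finite set of foldable trees.

    Fix $r$, and take colorings and sets of tracks for all these trees, with $c'$ the coloring of $T'$. The {\em kind\/} of a minimal node $z=ye$ is $(c'(y),e,T^z)$. Color $T'$ by $c'$. Color $zv$ by a new color consisting of the kind of $z$ and the color of $v$ in $T^z$.

    Given $X$, let $X'$ consist of $X\cap T'$ and the parents of those $z$ for which $X$ meets $zT^z$. For a kind $\theta$ of such a node, let $X_\theta$ consist of $\varepsilon$ and all $v$ such that $zv\in X$ for some $z$ of kind $\theta$. These sets have at most $r$ elements, so we obtain maps $f'$ and $f_\theta$. Put $f=f'$ on $X\cap T'$ and
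    \[
      f(yev)=f'(y)\,e\,f_\theta(v),
    \]
    where $ye$ has kind $\theta$. This map preserves the root, end states and tree edges. The condition on $\alpha$ follows from~(\ref{eq:triangle}), by splitting a path at the edges that leave $T'$. Condition (F1) is inherited from $f'$ and $f_\theta$.

    Let $\rho$ be a track. By (F1) for $f'$, the node $z_\theta=f'(y)e$ depends only on $\theta$. By (F2), choose $\pi'$ agreeing with $\rho\circ f'$ on $X'$, and choose $\pi_\theta$ with $\pi_\theta(v)=\rho(z_\theta f_\theta(v))$ on $X_\theta$. Define $\pi=\pi'$ on $T'$. From a node $ye$ of kind $\theta$ onwards, follow $\pi_\theta$ if it is defined and $\pi'(y)\sim_e\pi_\theta(\varepsilon)$; otherwise keep the value $\pi'(y)$. This is a steady track, and only finitely many tracks arise in this way. If $X$ meets the subtree of $ye$, then
    \[
      \pi'(y)=\rho(f'(y))\sim_e\rho(z_\theta)=\pi_\theta(\varepsilon).
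    \]
    Hence $\pi$ agrees with $\rho\circ f$ on $X$.

    {\em Step 2: bounded height.} For $F\subseteq E$, put $T_p(F)=T_p\cap F^*$. We prove by induction on $|F|$ that all trees $T_p(F)$ are foldable. This is clear for $T_p(\emptyset)=\{\varepsilon\}$, so let $F\neq\emptyset$.

    An {\em arch\/} is a word over $F$ that contains all elements of $F$, while none of its proper prefixes does. Every $x\in F^*$ is uniquely a product of arches followed by a word that misses some element of $F$. The number of these arches is the {\em height\/} $h(x)$. For $i\le h(x)$, let $x[i]$ be the product of the first $i$ arches.

    For $1\le j<|F|$, the tree of paths over $F$ with at most $j$ distinct transitions arises from the tree for $j-1$ by grafting trees $T_{p'}(F')$ with $|F'|=j$. By Step 1 and the induction hypothesis, the tree of paths of height $0$ is therefore foldable. Grafting such trees repeatedly shows that
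    \[
      T_p^{\ell}=\{x\in T_p(F)\mid h(x)<\ell\}
    \]
    is foldable for all $p$ and $\ell\ge1$.

    {\em Step 3: the map $f$.} Fix a root state $p_0$ and a number $r$. Put
    \[
      d=|\Omega|,\qquad w=b+rd,\qquad \ell=rw+1.
    \]
    For each $p$, let $c_p$ and $\Pi_p$ witness that $T_p^\ell$ is foldable for sets of size $r(w+1)+1$.

    For an {\em offset\/} $o\in\{1,\dots,\ell\}$, a {\em cut\/} is a node at which an arch with number $o+i\ell$, for some $i\ge0$, is completed. Nodes of height less than $o$ are {\em early}. Every other node is written as $zv$, where $z$ is its last cut; then $v\in T_p^\ell$ for $p=\last(z)$. With respect to $o$, an early node $x$ has color $c_{p_0}(x)$, and a node $zv$ has the new color $(p,c_p(v))$. The coloring $c$ records these colors for all offsets.

    Let $X$ be given. Choose $o$ so that $(h(x)-o)\bmod\ell\ge w$ for all $x\in X$. This is possible because each $x$ excludes $w$ offsets and $rw<\ell$. Thus $h(v)\ge w$ for every $zv\in X$. Let $X_*$ be the set of early nodes of $X$. For each state $p$ that ends the last cut of a node of $X$, let $X_p$ consist of $\varepsilon$ and the paths $v,v[1],\dots,v[w]$, for all $zv\in X$ with $\last(z)=p$. Take admissible maps $f_*$ and $f_p$ for these sets, satisfying (F1) and (F2), and fix a path $z_p\in T_{p_0}(F)$ ending in $p$. Define $f=f_*$ on $X_*$ and
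    \[
      f(zv)=z_p\,f_p(v),\qquad p=\last(z).
    \]

    All values of $f$ lie in $T_{p_0}(F)$, and (F1) holds. For two early nodes, or two nodes with the same last cut, admissibility is inherited. For any other pair $x,x'\in X$, one of the nodes, say $x=zv$, is such that $x'$ does not extend $z$. The path between them then contains $v$, so $\alpha(x,x')=F$. Such nodes are not adjacent, because no element of $X$ is a cut. Hence $f$ is admissible.

    {\em Step 4: the tracks.} Let $\approx$ be the equivalence generated by $\sim_e$, for $e\in F$. If $j\approx j'$, fix a sequence
    \[
      j=j_0\sim_{e_1}j_1\sim_{e_2}\dots\sim_{e_t}j_t=j'
    \]
    with $t<d$ and all $e_i\in F$. A track can {\em steer\/} from $j$ to $j'$ by changing to $j_1$ at the first occurrence of $e_1$, to $j_2$ at the next occurrence of $e_2$, and so on. On every branch, this is finished by the time $d$ arches have been read.

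    Let $\rho$ be a track on $T_{p_0}$. All its values on $T_{p_0}(F)$ are $\approx$-equivalent. Choose $\pi_*\in\Pi_{p_0}$ agreeing with $\rho\circ f_*$ on $X_*$, and $\pi_p\in\Pi_p$ with
    \begin{equation}\label{eq:pip}
      \pi_p(v)=\rho(z_pf_p(v))\qquad\text{for } v\in X_p.
    \end{equation}
    After a cut, we want to steer to $\pi_p$. For this, the target must be known $d$ arches in advance.

    For a node $zv$ with $\last(z)=p$ and $h(v)\ge a$, put
    \[
      \xi_a(zv)=(p,c_p(v[1]),\dots,c_p(v[a])).
    \]
    The maps $\xi_a$, for $a=b,b+d,\dots,b+rd$, induce $r+1$ successively finer partitions of $X\setminus X_*$, a set with at most $r$ elements. So there is an $a\ge b$ with $a+d\le w$ for which $\xi_a$ and $\xi_{a+d}$ induce the same partition. On $X\setminus X_*$, the value $\xi_a(zv)$ therefore determines $p$ and $c_p(v[a+d])$. By (F1) for $f_p$ and~(\ref{eq:pip}), it also determines $\pi_p(v[a+d])$. Thus
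    \[
      \chi(\xi_a(zv))=\pi_p(v[a+d]),\qquad zv\in X\setminus X_*,
    \]
    defines a partial map $\chi$.

    Define $\pi=\pi_*$ on early nodes. At a cut $z$, with $\last(z)=p$, keep the value of the parent. Until the next cut, proceed as follows.
    \begin{enumerate}
      \item Keep the value during the first $a$ arches.
      \item During the next $d$ arches, steer to the value that $\chi$ assigns to $\xi_a$ of the current node, if it is defined and equivalent to the current value. Otherwise keep the value.
      \item If $\pi_p$ is defined and $\pi(z\,v[a+d])=\pi_p(v[a+d])$, follow $\pi_p$ from then on. Otherwise keep the value.
    \end{enumerate}

    This is a track on $T_{p_0}(F)$. It is determined by $o$, $a$, $\chi$, $\pi_*$ and the tracks $\pi_p$, which range over a finite set independent of $X$ and $\rho$. It is steady on a branch with infinitely many cuts, because $a\ge b$. On any other branch, it is eventually constant or eventually follows one of the steady tracks $\pi_*$ and $\pi_p$.

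    Finally, $\pi(\varepsilon)=\rho(\varepsilon)$, so all values of $\pi$ and $\chi$ lie in one $\approx$-class. For $zv\in X$, the steering therefore succeeds, and $\pi(zv)=\pi_p(v)=\rho(f(zv))$. Together with the choice of $\pi_*$, this gives (F2). The induction is complete, and $F=E$ yields the lemma.
  \end{proof}

\section{Conclusion}\label{conclusion}
  For finite-state plants and regular languages, we have shown how to decide whether the failure of observability to be closed under union can be repaired by finitely many modes. This happens exactly when one memory bound suffices for all required words. For conditionally decomposable specifications and locally nonblocking or transparent supervisors, both the test and the synthesis are local. Several questions remain. One exponential separates the bounds of Theorems~\ref{thm:cover} and~\ref{thm:hard}. Transparency is sufficient but not necessary for a mode to be globally nonblocking, and we have not considered covers by arbitrary globally nonblocking modes. Lastly, our extension of the coordinator event set is accompanied by a new synthesis, so it does not give a structural condition for the particular language computed in~\cite{note}.

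\begin{thebibliography}{99}

\bibitem{baker}
B.~S. Baker.
\newblock Approximation algorithms for {NP}-complete problems on planar graphs.
\newblock {\em J. ACM}, 41(1):153--180, 1994.

\bibitem{population}
N.~Bertrand, M.~Dewaskar, B.~Genest, H.~Gimbert, and A.~A. Godbole.
\newblock Controlling a population.
\newblock {\em Log. Methods Comput. Sci.}, 15(3), 2019.
\newblock arXiv:1807.00893.

\bibitem{bojanczyk}
M.~Boja\'nczyk.
\newblock Star height via games.
\newblock In {\em Proc. of LICS 2015}, pages 214--219, 2015.

\bibitem{cai}
K.~Cai, R.~Zhang, and W.~M. Wonham.
\newblock Relative observability of discrete-event systems and its supremal sublanguages.
\newblock {\em IEEE Trans. Automat. Control}, 60(3):659--670, 2015.

\bibitem{CL08}
C.~G. Cassandras and S.~Lafortune.
\newblock {\em Introduction to Discrete Event Systems}.
\newblock Springer, second edition, 2008.

\bibitem{CKS}
A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer.
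\newblock Alternation.
\newblock {\em J. ACM}, 28(1):114--133, 1981.

\bibitem{explorable}
E.~Hazard, O.~Idir, and D.~Kuperberg.
\newblock Explorable parity automata.
\newblock arXiv:2410.23187, 2024.

\bibitem{hebrard}
J.-J. H\'ebrard.
\newblock An algorithm for distinguishing efficiently bit-strings by their subsequences.
\newblock {\em Theoret. Comput. Sci.}, 82(1):35--49, 1991.

\bibitem{inan}
K.~Inan.
\newblock Nondeterministic supervision under partial observations.
\newblock In {\em Proc. of the 11th Int. Conf. on Analysis and Optimization of Systems}, pages 39--48. Springer, 1994.

\bibitem{KM23}
J.~Komenda and T.~Masopust.
\newblock Supervisory control of modular discrete-event systems under partial observation: Normality.
\newblock arXiv:2302.10666, 2023.

\bibitem{automatica}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen.
\newblock Supervisory control synthesis of discrete-event systems using a coordination scheme.
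\newblock {\em Automatica}, 48(2):247--254, 2012.

\bibitem{note}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen.
\newblock A note on relative observability in coordination control.
\newblock arXiv:1404.2195, 2014.

\bibitem{relaxed}
J.~Komenda, T.~Masopust, and J.~H. van Schuppen.
\newblock A relaxed framework for coordination control of discrete-event systems.
\newblock arXiv:1501.07859, 2015.

\bibitem{kumar}
R.~Kumar, S.~Jiang, C.~Zhou, and W.~Qiu.
\newblock Polynomial synthesis of supervisor for partially observed discrete-event systems by allowing nondeterminism in control.
\newblock {\em IEEE Trans. Automat. Control}, 50(4):463--475, 2005.

\bibitem{LW88}
F.~Lin and W.~M. Wonham.
\newblock On observability of discrete-event systems.
\newblock {\em Inform. Sci.}, 44(3):173--198, 1988.

\bibitem{MS95}
D.~E. Muller and P.~E. Schupp.
\newblock Simulating alternating tree automata by nondeterministic automata: New results and new proofs of the theorems of {R}abin, {M}c{N}aughton and {S}afra.
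\newblock {\em Theoret. Comput. Sci.}, 141:69--107, 1995.

\bibitem{rabin}
M.~O. Rabin.
\newblock {\em Automata on Infinite Objects and Church's Problem}.
\newblock American Mathematical Society, 1972.

\bibitem{RW89}
P.~J. Ramadge and W.~M. Wonham.
\newblock The control of discrete event systems.
\newblock {\em Proc. of IEEE}, 77(1):81--98, 1989.

\bibitem{tsitsiklis}
J.~N. Tsitsiklis.
\newblock On the control of discrete-event dynamical systems.
\newblock {\em Math. Control Signals Systems}, 2(2):95--107, 1989.

\bibitem{vardi}
M.~Y. Vardi.
\newblock Reasoning about the past with two-way automata.
\newblock In {\em Proc. of ICALP 1998}, LNCS 1443, pages 628--641, 1998.

\bibitem{YL16}
X.~Yin and S.~Lafortune.
\newblock Synthesis of maximally permissive supervisors for partially-observed discrete-event systems.
\newblock {\em IEEE Trans. Automat. Control}, 61(5):1239--1254, 2016.

\bibitem{YL17}
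X.~Yin and S.~Lafortune.
\newblock Synthesis of maximally-permissive supervisors for the range control problem.
\newblock {\em IEEE Trans. Automat. Control}, 62(8):3914--3929, 2017.

\end{thebibliography}

\end{document}
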